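# THE COST OF LATTICE DESIGNS IN GLOBAL MULTI-OBJECTIVE SIMULATION OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error bounds for global multi-objective simulation optimization usually depend on the visited points only through their dispersion, which grids minimize up to a constant. We ask whether grids are in fact good designs. We consider $d\ge2$ smooth, strongly convex objectives in $q\ge d$ variables with an interior efficient set, under a rank condition that almost every strictly convex quadratic problem satisfies. For $m$ points from a union of $r$ independent random lattices, the deterministic term of the modified coverage error has exact order $m^{-2/(q+\tau)}$ in probability, where $\tau=\min\{q,(d-1)(1+1/r)\}$. The standard grid has the $r=1$ exponent on almost every such quadratic problem. A jittered grid has the polynomially smaller error $(\log m/m)^{2/(q+d-1)}$. We also find the exact order of the Hausdorff distance for the random designs, and we show that its worst-case order in the dispersion $t$ is $t$ for two objectives and $\sqrt t$ for more. Finally, we determine the best simulation budget exponents for these designs under equal allocation and independent normal errors.

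## 1 INTRODUCTION

Consider an algorithm for the multi-objective simulation optimization (MOSO) problem

$$\text{minimize}\quad f(x)=(\mathrm E[F_1(x,\xi)],\ldots,\mathrm E[F_d(x,\xi)])\quad\text{s.t.}\quad x\in\mathcal X\subset\mathbb R^q. \tag{1}$$

The algorithm chooses a *design* $\mathcal X_m\subset\mathcal X$ of $m$ points, takes $n$ replications at each, and returns the set $\hat{\mathcal E}_m$ of points whose sample means are nondominated. Its total budget is $N=mn$. Let $\mathcal E$ and $\mathcal P=f(\mathcal E)$ be the efficient and Pareto sets of (1), and let $\mathcal E_m$ and $\mathcal P_m$ be their counterparts when $\mathcal X_m$ replaces $\mathcal X$.

Hunter and Ondes (2023) bound several performance indicators for such an algorithm by a deterministic term plus a stochastic term. Writing $\mathcal A^+:=\mathcal A+[0,\infty)^d$, the deterministic terms of their *modified coverage error* and of the Hausdorff distance are

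$$M:=\operatorname{dist}(\mathcal P^+,\mathcal P_m^+),\qquad \mathbb H:=\max\{\operatorname{dist}(\mathcal P,\mathcal P_m),\operatorname{dist}(\mathcal P_m,\mathcal P)\}$$

(see §2.1 for notation). For Lipschitz objectives they prove $M=O(t)$, where $t:=\operatorname{dist}(\mathcal X,\mathcal X_m)$ is the *dispersion*. A grid attains the smallest possible order of dispersion, $m^{-1/q}$, and their illustrative example is a convex quadratic problem on a grid.

### 1.1 Questions About the Choice of Design

We consider two questions.

Q.1 On a fixed smooth problem, is a grid as good as other evenly spread designs of the same size?

Q.2 How does the Hausdorff distance depend on the design and on the number of objectives?

With one smooth, strongly convex objective, the $\epsilon$-optimal points contain a ball with radius of order $\sqrt\epsilon$, so dispersion is a suitable criterion. With $d$ objectives, the points that nearly dominate a given efficient point form a thin cell. It has width about $\epsilon$ in $d-1$ directions and $\sqrt\epsilon$ in the others. The cell rotates as it moves along $\mathcal E$. Somewhere it becomes nearly parallel to a family of lattice hyperplanes and fits between two of them. Our results quantify this effect.

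The closest work on Q.1 is by Ondes (2024) and Ondes and Hunter (2025). They derive error bounds and budget trade-offs for space-filling designs, extending the single-objective analysis of Yakowitz et al. (2000). Lattices remain in use as space-filling designs (Sakai and Goda 2026). Bergstra and Bengio (2012) observe that random search can beat grid search when few variables matter; in our problems every direction matters. Bárány and Larman (1998) apply lattice flatness to thin caps of a ball. Adiceam et al. (2022) and Shirandami (2023) use unions of lattices to meet all long thin tubes, with bounds that improve as lattices are added. We borrow both ideas for our upper bounds. To our knowledge, exact orders for the indicators above, including matching lower bounds, have not been published for these designs.

For Q.2, Ondes and Hunter (2023) prove $\mathbb H=O(\sqrt t)$ for two convex quadratic objectives. Hunter and Ondes (2023) ask whether this bound is tight and report no bound in other cases.

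### 1.2 Summary of Contributions

The table lists the exact orders we obtain under Assumptions 1 and 2 of §2.2. The first requires smooth, strongly convex objectives, an interior efficient set, and $d\le q+1$. The second is a generic rank condition. Throughout,

$$\tau:=\min\{q,(d-1)(1+1/r)\},\qquad \tau':=\min\{q,(d-2)(1+1/r)\}.$$

| Design | $M$, for $q\ge d$ | $\mathbb H$, for $d=2$ | $\mathbb H$, for $d\ge3$ |
|---|---|---|---|
| Worst case in terms of dispersion | $t$ | $t$ | $\sqrt t$ |
| Union of $r$ random lattices | $m^{-2/(q+\tau)}$ | $m^{-1/q}$ | $m^{-1/(q+\tau')}$ |
| Jittered grid | $(\log m/m)^{2/(q+d-1)}$ | $m^{-1/q}$ | $(\log m/m)^{1/(q+d-2)}$ |

The last two rows hold in probability, and both designs have dispersion of order $m^{-1/q}$. The standard grid has the $r=1$ exponent for $M$ on almost every strictly convex quadratic problem. If $q\le2d-2$, then *every* lattice has $M\asymp t$, so smoothness gives no gain over the Lipschitz bound. Thus the answer to Q.1 is no (§3).

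For Q.2, we bound $\mathbb H$ using the modified coverage errors of the problems with one objective deleted (§4). In particular, the bi-objective $O(\sqrt t)$ bound is not tight.

The difference between designs persists under normal simulation error (§5). When $q=d=2$, for example, the best equal-allocation rates are $N^{-1/4}$ for one lattice, $N^{-4/15}$ for two random lattices, and $N^{-2/7}$ for a jittered grid, up to subpolynomial factors. Preliminaries appear in §2 and concluding remarks in §6.

## 2 PRELIMINARIES

We give notation in §2.1, assumptions in §2.2, and supporting results in §2.3 and §2.4.

### 2.1 Notation and Terminology

We use the Euclidean norm on $\mathbb R^q$ and the maximum norm on $\mathbb R^d$; other choices change only constants. Let $\operatorname{dist}(\mathcal A,\mathcal B):=\sup_{a\in\mathcal A}\inf_{b\in\mathcal B}\|a-b\|$. The relation $\leqq$ is componentwise, and $y'$ *weakly dominates* $y$ if $f(y')\leqq f(y)$.

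Set $s:=d-1$. Let $\Delta$ be the probability simplex in $\mathbb R^d$, and let $W:=\{w\in\mathbb R^d:\sum_kw_k=0\}$. Write $f_w:=\sum_kw_kf_k$, and let $J(x)$ be the Jacobian of $f$. The problem with objective $k$ deleted is $f_{-k}$.

For a finite set $\mathcal S\subset\mathcal X$,

$$M(\mathcal S):=\operatorname{dist}(\mathcal P^+,f(\mathcal S)^+)=\sup_{x\in\mathcal E}e_{\mathcal S}(x),\qquad e_{\mathcal S}(x):=\min_{y\in\mathcal S}\max_k\{f_k(y)-f_k(x)\}. \tag{2}$$

The equality holds because the distance to $f(\mathcal S)^+$ is nonincreasing in each coordinate and $e_{\mathcal S}\ge0$ on $\mathcal E$. Thus $M(\mathcal S)$ is the additive epsilon indicator of Zitzler et al. (2003). We have $M=M(\mathcal X_m)$, and we write $e:=e_{\mathcal X_m}$.

All lattices $\Lambda\subset\mathbb R^q$ have covolume one. The dual lattice is $\Lambda^*:=\{\kappa:\langle\kappa,v\rangle\in\mathbb Z\text{ for all }v\in\Lambda\}$, and the covering radius is $\operatorname{cr}(\Lambda):=\operatorname{dist}(\mathbb R^q,\Lambda)$. A *random lattice* has the invariant probability distribution on $\mathrm{SL}_q(\mathbb R)/\mathrm{SL}_q(\mathbb Z)$, and "almost every lattice" refers to this distribution. We study three designs with mesh $h\to0$.

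- A *lattice design* is $\mathcal X\cap h(b+\Lambda)$, with an arbitrary shift $b$.
- The *random $r$-fold design* is $\mathcal X\cap\bigcup_{j=1}^rh(b_j+\Lambda_j)$, with $r$ fixed. The $\Lambda_j$ are independent random lattices. Given them, the $b_j$ are independent and uniform modulo $\Lambda_j$.
- The *jittered grid* takes an independent uniform point from each cube of a tiling with side $h$, and keeps those in $\mathcal X$.

On a convex body, each has $m\asymp h^{-q}$ and $t\asymp h$, where the constants for $t$ depend on the lattices through their covering radii.

Positive constants $c,C$ may change between lines and do not depend on $h$ or $n$. We write $Y=\Theta_p(a)$ if $\lim_{u\to\infty}\limsup_{h\to0}\mathbb P\{Y/a\notin[1/u,u]\}=0$. The notation $O_p$ is the one-sided version.

### 2.2 Assumptions

**Assumption 1** We have $q\ge2$ and $2\le d\le q+1$, and $\mathcal X$ is compact and convex. Each $f_k$ is twice continuously differentiable on $\mathbb R^q$, with $\mu I\preceq\nabla^2f_k\preceq LI$ for some $0<\mu\le L$. For each $\lambda\in\Delta$, the minimizer $x(\lambda)$ of $f_\lambda$ lies in the interior of $\mathcal X$.

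Under Assumption 1, $\mathcal E=x(\Delta)$; see Hamada et al. (2020) for this parametrization. For $\lambda\in\Delta$,

$$\tfrac\mu2\|y-x(\lambda)\|^2\le f_\lambda(y)-f_\lambda(x(\lambda))\le\tfrac L2\|y-x(\lambda)\|^2. \tag{3}$$

By the implicit function theorem, $x(\cdot)$ is $C^1$ on a neighborhood of $\Delta$ in its affine hull, and

$$Dx(\lambda)w=-[\nabla^2f_\lambda(x(\lambda))]^{-1}J(x(\lambda))^\top w,\qquad w\in W. \tag{4}$$

Hence $\mathcal E$ can be covered by $O(a^{-s})$ balls of radius $a\le1$ centered in $\mathcal E$. Let $\ell:=\max_k\max_{\mathcal X}\|\nabla f_k\|$. Then (2) gives $M\le\ell t$, which is the bound of Hunter and Ondes (2023).

Since $J(x(\lambda))^\top\lambda=0$, the matrix $J(x(\lambda))$ has rank at most $s$. Call $\lambda$ *regular* if the rank equals $s$. At a regular weight, let $R$ be the span of the gradients at $x(\lambda)$, let $\Pi$ be the orthogonal projection onto $R^\perp$, and let $T:=Dx(\lambda)W$. Call a regular weight *twisted* if, for every $i\ge1$, there are $\omega_1,\ldots,\omega_i\in\Delta$ such that

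$$T\ni v\mapsto\big(\Pi\nabla^2f_{\omega_1}(x(\lambda))v,\ldots,\Pi\nabla^2f_{\omega_i}(x(\lambda))v\big)\quad\text{has rank }\min\{s,i(q-s)\}. \tag{5}$$

This is the largest rank possible. It expresses that the span of the gradients rotates along $\mathcal E$.

**Assumption 2** (a) Some weight $\lambda^0$ with positive entries is twisted. (b) If $d\ge3$, there is a regular weight $\lambda^1$ with $\lambda^1_d=0$ whose other entries are positive and form a twisted weight for $f_{-d}$.

For $d=2$, Assumption 2 says only that $\nabla f_1$ changes direction along $\mathcal E$. Part (b) is used only for the Hausdorff distance.

**Proposition 1** Let $q\ge2$ and $2\le d\le q+1$. Assumption 2 holds for Lebesgue-almost every $d$-tuple of strictly convex quadratics.

*Proof.* Take $\lambda^0$ and $\lambda^1$ to be the barycenters of $\Delta$ and of its facet. It suffices to check (5) for $i\le s$, and we take $\omega_j$ to be the $j$th vertex of $\Delta$. The relevant minors are rational functions of the coefficients, so each rank condition holds almost everywhere if it holds once.

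Let $f_k(x)=\frac12x^\top(I+B_k)x+g_k^\top x$, where $g_1,\ldots,g_s$ are the first coordinate vectors, $B_1,\ldots,B_s$ are small symmetric matrices, and $\sum_{k\le d}g_k=0$, $\sum_{k\le d}B_k=0$. Then $x(\lambda^0)=0$ and $T=R=\operatorname{span}(g_1,\ldots,g_s)$. The $j$th component of (5) is the off-diagonal block of $B_j$, which we may choose freely. This proves (a). For (b), use the same example with $d-1$ objectives and append a quadratic whose gradient at $0$ is the $(d-1)$st coordinate vector. □

### 2.3 The Geometry of Dominance

Assumption 1 holds throughout this subsection. Let $\pi$ be the orthogonal projection of $\mathbb R^d$ onto $W$, and define $\psi(\lambda):=\pi f(x(\lambda))$.

**Lemma 1** If $\bar\lambda\in\Delta$ is regular, then $Dx(\bar\lambda)$ is injective on $W$, and $\psi$ is a local $C^1$ diffeomorphism at $\bar\lambda$. Further, if $\lambda\in\Delta$ and $f(x(\lambda))\to f(x(\bar\lambda))$, then $\lambda\to\bar\lambda$.

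*Proof.* The kernel of $J(x(\bar\lambda))^\top$ is spanned by $\bar\lambda\notin W$. By (4), $Dx(\bar\lambda)$ is injective and $w^\top D\psi(\bar\lambda)w<0$ for nonzero $w\in W$. If $f(x(\lambda))=f(x(\bar\lambda))$, then (3) gives $x(\lambda)=x(\bar\lambda)$. Thus $\lambda$ lies in the same kernel, so $\lambda=\bar\lambda$. Compactness gives the last claim. □

**Lemma 2** Suppose no design point dominates $y\in\mathbb R^q$. Then there are $\lambda\in\Delta$ and $u\in[0,M]$ such that $f_k(y)-f_k(x(\lambda))\ge u$ for all $k$, with equality when $\lambda_k>0$, and $\|y-x(\lambda)\|\le\sqrt{2u/\mu}$.

*Proof.* Let $x$ minimize $\max_k\{f_k(x)-f_k(y)\}$ over $\mathbb R^q$, and call the minimum $-u\le0$. The optimality condition gives $\lambda\in\Delta$, supported on the active indices, with $\nabla f_\lambda(x)=0$. Thus $x=x(\lambda)$ and $u=f_\lambda(y)-f_\lambda(x)$, so (3) bounds the distance. If $u>M\ge e(x)$, some design point would dominate $y$. □

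For $x\in\mathcal E$ and $0<\epsilon\le1$, define the cell

$$K(x,\epsilon):=\{v\in\mathbb R^q:\|J(x)v\|\le\epsilon,\ \|v\|\le\sqrt\epsilon\}.$$

Its volume is at least $c\epsilon^{(q+s)/2}$, because $J(x)$ is bounded and has rank at most $s$. For $x=x(\lambda)$ with $\lambda$ near a regular weight, its volume is also at most $C\epsilon^{(q+s)/2}$. For small $\epsilon$, we have $x+K(x,\epsilon)\subset\mathcal X$ for all $x\in\mathcal E$.

**Lemma 3** The following hold.

1. If $x\in\mathcal E$ and $x+K(x,\epsilon)$ contains a design point, then $e(x)\le(1+L/2)\epsilon$.
2. Let $U\subset\Delta$ be a compact set of weights with positive entries. There is $C_1$ such that, for $\lambda\in U$ and small $\rho$, if $\|y-x(\lambda)\|\le2\rho$ and $f(y')\leqq f(y)$, then $y'-y\in K(x(\lambda),C_1\rho^2)$.

*Proof.* Part 1 is Taylor's theorem. For Part 2, (3) gives $\|y'-x(\lambda)\|\le2\rho\sqrt{L/\mu}$ and

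$$0\le\lambda_k(f_k(y)-f_k(y'))\le f_\lambda(y)-f_\lambda(y')\le2L\rho^2.$$

Expanding $f_k(y)$ and $f_k(y')$ about $x(\lambda)$ yields $|\langle\nabla f_k(x(\lambda)),y'-y\rangle|\le C\rho^2$. □

### 2.4 Facts About Lattices

We use two known results.

F.1 (Flatness; see Kannan and Lovász 1988.) Let $K$ be an origin-symmetric convex body with polar $K^\circ$. If a translate of $K$ misses $\Lambda$, then $C_qK^\circ$ contains a nonzero vector of $\Lambda^*$, where $C_q$ depends only on $q$.

F.2 Let $\Lambda$ be a random lattice, and let $\phi$ be bounded, measurable, and compactly supported. Set $\hat\phi:=\zeta(q)\sum_\kappa\phi(\kappa)$, where $\zeta$ is the Riemann zeta function and the sum is over the primitive vectors of $\Lambda$. Then

$$\mathrm E[\hat\phi]=\int\phi,\qquad \mathrm E[\hat\phi^2]\le\Big(\int\phi\Big)^2+C_q\int\phi^2.$$

The mean formula is due to Siegel (1945). The inequality follows from Rogers (1955) for $q\ge3$. For $q=2$, it follows from Lemma 4.6 and display (4.3) of Athreya and Margulis (2009): subtract from $\phi$ the multiple of a disc's indicator having the same integral, and let the radius grow. The dual of a random lattice is again a random lattice, so F.2 also applies to $\Lambda^*$.

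## 3 MODIFIED COVERAGE ERROR

We prove upper bounds in §3.1 and lower bounds in §3.2, and we combine them in §3.3.

### 3.1 Upper Bounds

**Lemma 4** Under Assumption 1, the following hold.

1. The random $r$-fold design has $M=O_p(h^{2q/(q+\tau)})$.
2. Let $r=1$. For almost every lattice, $M\le h^{2q/(q+\tau)+o(1)}$ uniformly in the shift.
3. The jittered grid has $M\le C(h^q\log(1/h))^{2/(q+s)}$ with probability tending to one.

*Proof.* If $\tau=q$, Parts 1 and 2 follow from $M\le\ell t$. Suppose then that $\tau=s+s/r$. For small $\epsilon$, cover $\mathcal E$ by $O(\epsilon^{-s/2})$ balls of radius $\sqrt\epsilon$ with centers $x_i\in\mathcal E$. Let $D_i$ be the $(1+L)\sqrt\epsilon$-neighborhood of $\operatorname{conv}\{\pm\nabla f_k(x_i):k\le d\}$. These gradients span at most $s$ dimensions, so $\operatorname{vol}(D_i)\le C\epsilon^{(q-s)/2}$.

The polar of $K(x,\epsilon)$ is the convex hull of the vectors $\pm\nabla f_k(x)/\epsilon$ and the ball of radius $\epsilon^{-1/2}$. It lies in $D_i/\epsilon$ when $x$ is in the $i$th ball. By Lemma 3 and F.1, if $M>(1+L/2)\epsilon$, then for some $i$ every $\Lambda_j^*$ has a nonzero vector in $(C_qh/\epsilon)D_i$. This set is convex and symmetric, so the vectors may be taken primitive. By F.2 and independence, this event has probability at most

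$$C\epsilon^{-s/2}\big(h^q\epsilon^{-(q+s)/2}\big)^r=C\big(h^q\epsilon^{-(q+\tau)/2}\big)^r. \tag{6}$$

Part 1 follows. The event bounded in (6) does not involve the shifts, and it shrinks as $h$ decreases with $\epsilon$ fixed. Part 2 therefore follows from the Borel–Cantelli lemma with $h_i=2^{-i}$ and $\epsilon_i=(i^2h_i^q)^{2/(q+\tau)}$.

The jittered grid misses a set $\mathcal A\subset\mathcal X$ with probability

$$\prod_Q\big(1-h^{-q}\operatorname{vol}(\mathcal A\cap Q)\big)\le\exp(-h^{-q}\operatorname{vol}(\mathcal A)),$$

where $Q$ ranges over the cubes. Thus $\mathbb P\{e(x)>(1+L/2)\epsilon\}\le\exp(-ch^{-q}\epsilon^{(q+s)/2})$ for $x\in\mathcal E$. Since $e$ is $\ell$-Lipschitz, a union bound over an $h^2$-net of $\mathcal E$ proves Part 3. □

### 3.2 Lower Bounds

Assumptions 1 and 2(a) hold throughout this subsection. We begin with a counting bound.

**Lemma 5** Every finite $\mathcal S\subset\mathcal X$ has $M(\mathcal S)\ge c|\mathcal S|^{-1/s}$. If $\mathcal S$ has at most $C_0$ points in each cube of side $h$, then $M(\mathcal S)\ge ch^{2q/(q+s)}$ for small $h$, with $c$ depending on $C_0$.

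*Proof.* Let $U\subset\Delta$ be a small ball about $\lambda^0$, and let $\epsilon\ge M(\mathcal S)$. Each $\lambda\in U$ has a point $y\in\mathcal S$ with $f_k(y)-f_k(x(\lambda))\le\epsilon$ for all $k$. By (3), $\|y-x(\lambda)\|\le\sqrt{2\epsilon/\mu}$, and the $\lambda$-average of these differences is nonnegative. Hence $\|f(y)-f(x(\lambda))\|\le C\epsilon$. By Lemma 1, the weights served by one $y$ form a set of diameter at most $C\epsilon$. Comparing $s$-dimensional volumes gives

$$\#\{y\in\mathcal S:\operatorname{dist}(y,\mathcal E)\le\sqrt{2\epsilon/\mu}\}\ge c\epsilon^{-s}.$$

This proves the first claim. For the second, if $h^2\le\epsilon\le1$, the left side is at most $C\epsilon^{-s/2}(\sqrt\epsilon/h)^q$. The two bounds conflict when $\epsilon$ is a small enough multiple of $h^{2q/(q+s)}$. □

To improve on this bound for specific designs, we find nondominated design points at a prescribed displacement from $\mathcal E$. For the rest of the subsection, let $q\ge d$. Fix a unit vector $\nu\in\mathbb R^q$, a number $\eta\in(0,1]$, and a small closed ball $U\subset\Delta$ about $\lambda^0$. Constants may depend on these choices. For small $\rho>0$, let

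$$z(\lambda):=x(\lambda)+\rho\nu,\qquad\theta:=\eta/(1+2(1+L)/\mu).$$

Let $\mathcal I(\rho)$ be the event that, for some $\lambda\in U$ and some design point $y$, every design point weakly dominating $y$ lies within $\eta\rho$ of $z(\lambda)$. Given $\beta>0$, call $\kappa\in\mathbb R^q$ *aligned with* $\lambda$ if

$$\|\kappa/\beta-\nabla f_\omega(z(\lambda))\|\le\theta\rho\quad\text{for some }\omega\in\Delta.$$

**Lemma 6** There is $C_2$ with the following property. Suppose $\kappa$ is aligned with $\lambda\in U$, $\|y-z(\lambda)\|\le\theta\rho$, and $f(y')\leqq f(y)$. Then $|\langle\kappa,y'-y\rangle|\le C_2\beta\rho^2$. If $\langle\kappa,y'-y\rangle=0$, then $\|y'-z(\lambda)\|\le\eta\rho$.

*Proof.* By Lemma 3, $v:=y'-y$ lies in $K(x(\lambda),C_1\rho^2)$. The first claim follows because $\|\kappa/\beta-\nabla f_\omega(x(\lambda))\|\le(1+L)\rho$. For the second, $\|\kappa/\beta-\nabla f_\omega(y)\|\le(1+L)\theta\rho$, so strong convexity gives

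$$0\ge f_\omega(y')-f_\omega(y)\ge-(1+L)\theta\rho\|v\|+\tfrac\mu2\|v\|^2.$$

Thus $\|v\|\le2(1+L)\theta\rho/\mu$, and the definition of $\theta$ completes the proof. □

The main step is to find dual vectors of all $r$ lattices that are aligned with the same weight.

**Lemma 7** For all small $\rho$ and all $\beta>0$, the following hold.

1. Let $\Lambda_1,\ldots,\Lambda_r$ be independent random lattices. With probability at least $1-C\beta^{-q}\rho^{\tau-q}$, there is $\lambda\in U$ such that every $\Lambda_j^*$ has a nonzero vector aligned with $\lambda$.
2. If $q\le2s$, there is a ball $B_0\subset\mathbb R^q$, independent of $\rho$ and $\beta$, such that every vector in $\beta B_0$ is aligned with some $\lambda\in U$.

*Proof.* Let $x^0:=x(\lambda^0)$, and take $R$ and $\Pi$ at $\lambda^0$. First, we write the weighted gradients as a graph over $R$. By regularity, for $z$ near $x^0$ the map $\omega\mapsto(I-\Pi)\nabla f_\omega(z)$ is an affine bijection from the affine hull of $\Delta$ onto $R$. Its inverse $\omega(z,a)$ is $C^1$, and $\omega(x^0,0)=\lambda^0$. Thus $\omega(z,a)\in\Delta$ for $z$ near $x^0$ and small $a\in R$. Write

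$$\nabla f_{\omega(z,a)}(z)=a+g(z,a),\qquad g(z,a)\in R^\perp.$$

Since $\Pi J(x^0)^\top=0$, we have $g(x^0,a)=0$ and $D_zg(x^0,a)=\Pi\nabla^2f_{\omega(x^0,a)}(x^0)$.

Condition (5) is the nonvanishing of a polynomial in $(\omega_1,\ldots,\omega_i)$, so it holds on an open dense set. We can therefore choose small $a_1,\ldots,a_r\in R$ such that, for every nonempty $A\subseteq\{1,\ldots,r\}$, the map $\lambda\mapsto(g(x(\lambda),a_j))_{j\in A}$ has rank

$$k_A:=\min\{s,|A|(q-s)\}$$

at $\lambda^0$.

If $q\le2s$, the map $(\lambda,a)\mapsto a+g(x(\lambda),a)$ is then a submersion at $(\lambda^0,a_1)$. The implicit function theorem, with $\rho$ as a parameter, proves Part 2.

For Part 1, shrink $U$ and choose small balls $G_j\subset R$ of equal radius about the $a_j$. For small $\rho$ and any $a_j'\in G_j$, the derivative of

$$\lambda\mapsto\big(g(z(\lambda),a_j')\big)_{j\in A} \tag{7}$$

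is then uniformly close on $U$ to a fixed linear map of rank $k_A$. Hence (7) is uniformly bi-Lipschitz on each slice of $U$ parallel to the orthogonal complement of that map's kernel. By Fubini's theorem, the preimage under (7) of a product of balls of radius $\theta\rho$ has volume at most $C\rho^{k_A}$.

Define

$$S_j(\lambda):=\beta\{a+y:\ a\in G_j,\ y\in R^\perp,\ \|y-g(z(\lambda),a)\|\le\theta\rho\}.$$

Every vector in $S_j(\lambda)$ is aligned with $\lambda$, and all these sets have the same volume $V=c\beta^q\rho^{q-s}$. Let

$$\Phi(\kappa_1,\ldots,\kappa_r):=\int_U\prod_{j=1}^r\mathbf 1\{\kappa_j\in S_j(\lambda)\}\,d\lambda,\qquad Y:=\zeta(q)^r\sum\Phi(\kappa_1,\ldots,\kappa_r),$$

where the sum is over primitive $\kappa_j\in\Lambda_j^*$. It suffices to bound $\mathbb P\{Y=0\}$. Applying F.2 to one lattice at a time gives $\mathrm E[Y]=\int\Phi=\operatorname{vol}(U)V^r$ and

$$\mathrm E[Y^2]\le\sum_{A\subseteq\{1,\ldots,r\}}C_q^{|A|}\int\Phi_A^2.$$

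Here $\Phi_A$ is $\Phi$ integrated over the variables $\kappa_j$ with $j\notin A$, and the term for $A=\emptyset$ is $(\mathrm E[Y])^2$.

For $A\ne\emptyset$, the preimage bound gives $\Phi_A\le CV^{r-|A|}\rho^{k_A}$, while $\int\Phi_A=\mathrm E[Y]$. Also,

$$k_A\ge|A|\min\{s/r,q-s\}=|A|(\tau-s).$$

By Chebyshev's inequality,

$$\mathbb P\{Y=0\}\le\frac{\operatorname{Var}(Y)}{(\mathrm E[Y])^2}\le C\sum_{i=1}^r\big(\rho^{\tau-s}/V\big)^i\le C\sum_{i=1}^r\big(\beta^{-q}\rho^{\tau-q}\big)^i.$$

Since a probability is at most one, Part 1 follows. □

**Lemma 8** As $h\to0$, the following hold.

1. For each small $h$, some rotated cubic grid satisfies $\mathcal I(c\sqrt h)$.
2. Let $q\le2s$ and $r_0<\infty$. For small $h$, every lattice design with $\operatorname{cr}(\Lambda)\le r_0$ satisfies $\mathcal I(c\sqrt h)$, where $c$ depends on $r_0$.
3. For $u>1$, the random $r$-fold design satisfies $\mathcal I(u^{-1}h^{q/(q+\tau)})$ with probability at least $1-C/u-o(1)$.
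4. Let $r=1$. For almost every lattice, $\mathcal I(\rho)$ holds for all shifts, with some $\rho=h^{q/(q+\tau)+o(1)}$.
5. The jittered grid satisfies $\mathcal I(c(h^q\log(1/h))^{1/(q+s)})$ with probability tending to one.

*Proof.* In every part, $\rho\to0$ and $h/\rho\to0$. Thus a lattice design eventually has a point $y$ within $\theta\rho$ of any given $z(\lambda)$. If $\kappa\in\Lambda^*$ and $y'$ is in the same design, then $\langle\kappa,y'-y\rangle\in h\mathbb Z$. By Lemma 6,

$$\mathcal I(\rho)\text{ holds if some }\kappa\in\Lambda^*\text{ is aligned with some }\lambda\in U\text{ and }C_2\beta\rho^2<h. \tag{8}$$

For Part 1, regularity gives $\nabla f_1(x(\lambda^0))\neq0$, so $\beta:=1/\|\nabla f_1(z(\lambda^0))\|$ is bounded. Rotate $\mathbb Z^q$ to contain the unit vector $\beta\nabla f_1(z(\lambda^0))$. The rotated lattice is self-dual, so (8) applies with $\rho=c\sqrt h$.

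For Part 2, the successive minima of $\Lambda$ are at most $2r_0$, and their product is at least one. Hence the length of its shortest nonzero vector is bounded below. Applying F.1 to $\Lambda^*$ bounds $\operatorname{cr}(\Lambda^*)$ in terms of $r_0$. Thus $\beta B_0$ meets $\Lambda^*$ for a fixed $\beta$, and Lemma 7 and (8) apply.

For Part 3, set $\beta:=h/(uC_2\rho^2)$. Except with probability $Cu^{-\tau}\le C/u$, Lemma 7 supplies $\lambda$ and nonzero aligned vectors $\kappa_j\in\Lambda_j^*$. Except with probability $o(1)$, we also have $h\operatorname{cr}(\Lambda_1)\le\theta\rho$. Condition on such lattices and on $b_1$, and choose $y\in h(b_1+\Lambda_1)$ within $\theta\rho$ of $z(\lambda)$.

Suppose $y'\in h(b_j+\Lambda_j)$ weakly dominates $y$. Lemma 6 gives $|\langle\kappa_j,y'-y\rangle|\le h/u$. If $j=1$, this inner product vanishes, so $y'$ is within $\eta\rho$ of $z(\lambda)$. If $j\ge2$, then $\langle\kappa_j,b_j-y/h\rangle$ is within $1/u$ of an integer. That quantity is uniform modulo one, so such a $y'$ exists with probability at most $2/u$. A union bound proves Part 3.

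For Part 4, take $h_i=2^{-i}$, $\rho_i=(i^{-2}h_i^q)^{1/(q+\tau)}$, and $\beta_i=h_i/(2C_2\rho_i^2)$. The failure probability in Lemma 7 is $O(i^{-2})$. For almost every lattice and all large $i$, (8) therefore gives $\mathcal I(\rho_i)$ for all $h\in[h_i,2h_i]$ and all shifts.

For Part 5, use Lemma 1 to choose on the order of $\rho^{-s}$ weights $\lambda_i\in U$ whose points $x(\lambda_i)$ are separated by a large multiple of $\rho$. There are at least $h^{-1/2}$ of them for small $h$. Let $y_i$ be the design point in the cube containing $z(\lambda_i)$. Let $E_i$ be the event that $y_i+K(x(\lambda_i),C_1\rho^2)$ contains no other design point. By Lemma 3, each $E_i$ implies $\mathcal I(\rho)$. These events depend on disjoint sets of cubes and are therefore independent.

Given $y_i$, let $p_Q$ be the probability that the point of another cube $Q$ lands in this cell. The cell lies in a slab of width $O(\rho^2)$, which is $o(h)$ because $q>s$. Thus $p_Q\le1/2$, and

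$$\mathbb P\{E_i\mid y_i\}\ge\exp\Big(-2\sum_Qp_Q\Big)\ge\exp(-C\rho^{q+s}h^{-q})\ge h^{1/4}$$

if the constant $c$ in $\rho$ is small enough. Hence some $E_i$ occurs with probability tending to one. □

### 3.3 The Exact Order of the Deterministic Term

**Theorem 1** Let Assumptions 1 and 2(a) hold, and let $q\ge d$. As $h\to0$:

1. For each small $h$, some rotated cubic grid has $M\asymp t$.
2. If $q\le2d-2$, then $M\asymp t$ for every lattice design, uniformly over shifts and over lattices with bounded covering radius.
3. The random $r$-fold design has $M=\Theta_p(m^{-2/(q+\tau)})$.
4. For almost every lattice, $M=m^{-2/(q+\min\{q,2d-2\})+o(1)}$ uniformly in the shift.
5. The jittered grid has $M=\Theta_p((\log m/m)^{2/(q+d-1)})$.

*Proof.* The upper bounds are $M\le\ell t$ and Lemma 4. For the lower bounds, choose a unit vector $\nu$ orthogonal to $Dx(\lambda^0)W$, which is possible since $q>s$. The map $(\lambda,\rho)\mapsto x(\lambda)+\rho\nu$ has injective derivative at $(\lambda^0,0)$, so it is bi-Lipschitz nearby. By Lemma 1, all points of $\mathcal E$ near $x(\lambda^0)$ come from weights near $\lambda^0$. Hence $\operatorname{dist}(z(\lambda),\mathcal E)\ge c_0\rho$ for some $c_0\in(0,1]$, all $\lambda$ in a small ball $U$, and all small $\rho$.

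Take $\eta=c_0/2$. Every design point is weakly dominated by a point of $\mathcal E_m$. On $\mathcal I(\rho)$, some point of $\mathcal E_m$ is therefore at distance at least $c_0\rho/2$ from $\mathcal E$. Lemma 2 gives $M\ge\mu c_0^2\rho^2/8$, and Lemma 8 completes the proof. □

By Lemma 5, the jittered grid is optimal up to its logarithm among designs with boundedly many points in each cube of side $m^{-1/q}$. Since $\tau>d-1$, no random $r$-fold design attains its exponent. The next result moves the genericity from the lattice to the problem.

**Corollary 1** Let $q\ge d\ge2$. For almost every $d$-tuple of strictly convex quadratics, and any $\mathcal X$ satisfying Assumption 1, the standard grids $\mathcal X\cap i^{-1}\mathbb Z^q$ have $M=m^{-2/(q+\min\{q,2d-2\})+o(1)}$ as the integer $i\to\infty$.

*Proof.* By Lemma 2, for small $h$ every lattice point outside $\mathcal X$ is dominated by a design point. Thus $\mathcal P_m$ is eventually the Pareto set of the whole scaled lattice and does not depend on $\mathcal X$.

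For $A\in\mathrm{SL}_q(\mathbb R)$, call $(f,A)$ good if the claimed exponent holds for $f$ on $i^{-1}A\mathbb Z^q$. This is a measurable property, and $(f,A)$ is good exactly when $(f\circ A,I)$ is good. By Proposition 1, Theorem 1, and Fubini's theorem, there is an $A$ such that $(f,A)$ is good for almost every $f$. The map $f\mapsto f\circ A$ is a linear bijection on the coefficients that preserves strict convexity. It preserves null sets, which proves the result. □

## 4 HAUSDORFF DISTANCE

Let $M_{-k}$ denote the quantity (2) for the problem $f_{-k}$ on the same design. The following bound holds for any design and needs no rank condition.

**Proposition 2** Under Assumption 1,

$$\mathbb H\le\ell\max\Big\{t\sqrt{L/\mu},\ \max_k\sqrt{2M_{-k}/\mu}\Big\}.$$

In particular, $\mathbb H\le\ell t\sqrt{L/\mu}$ if $d=2$, and $\mathbb H=O(\sqrt t)$ if $d\ge3$.

*Proof.* Given $x(\lambda)\in\mathcal E$, choose a design point within distance $t$ and a point $y'\in\mathcal E_m$ weakly dominating it. By (3), $\|y'-x(\lambda)\|\le t\sqrt{L/\mu}$. This bounds $\operatorname{dist}(\mathcal P,\mathcal P_m)$.

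Conversely, let $y\in\mathcal E_m$, and take $u$ and $x=x(\lambda)$ from Lemma 2. We bound each difference $f_k(y)-f_k(x)\ge0$. If $\lambda_k>0$, it equals $u\le M\le\ell t$.

If $\lambda_k=0$, set $a:=\sqrt{2M_{-k}/\mu}$. When $u\le M_{-k}$, we have $\|y-x\|\le a$, so the difference is at most $\ell a$. Suppose instead that $u>M_{-k}$. Since $x$ is efficient for $f_{-k}$, some design point $y'$ has

$$f_j(y')\le f_j(x)+M_{-k}<f_j(y)\quad\text{for all }j\ne k.$$

By (3), $\|y'-x\|\le a$. Because $y'$ does not dominate $y$, we must have $f_k(y)<f_k(y')\le f_k(x)+\ell a$.

Finally, $M_{-k}\le\ell t$ always. If $d=2$, one objective remains, and (3) gives $M_{-k}\le Lt^2/2$. □

**Theorem 2** Let Assumptions 1 and 2 hold. If $d=2$, the random $r$-fold design and the jittered grid have $\mathbb H=\Theta_p(m^{-1/q})$. If $d\ge3$, then as $h\to0$:

1. For each small $h$, some rotated cubic grid has $\mathbb H\asymp\sqrt t$.
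2. If $q\le2d-4$, then $\mathbb H\asymp\sqrt t$ for every lattice design, uniformly as in Theorem 1.
3. The random $r$-fold design has $\mathbb H=\Theta_p(m^{-1/(q+\tau')})$.
4. For almost every lattice, $\mathbb H=m^{-1/(q+\min\{q,2d-4\})+o(1)}$ uniformly in the shift.
5. The jittered grid has $\mathbb H=\Theta_p((\log m/m)^{1/(q+d-2)})$.

*Proof.* The upper bounds follow from Proposition 2 and, when $d\geq3$, from Lemma 4 applied to each $f_{-k}$.

For the lower bounds, first let $d\ge3$. For $w\in\mathbb R^d$ near $f(x(\lambda^1))$, let $\chi(w)$ be the $d$th coordinate of $\psi^{-1}(\pi w)$, using the local inverse at $\lambda^1$. By Lemma 1, $\chi$ is $C^1$ and is nonnegative on the nearby part of $\mathcal P$. Further, $\chi(f(x(\lambda)))=\lambda_d$ near $\lambda^1$, so $\chi\circ f$ has a nonzero gradient at $x(\lambda^1)$. Let $\nu$ be the unit vector opposite to this gradient.

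Let $U$ be a small ball about $\lambda^1$ in the facet $\{\lambda_d=0\}$, and let $\eta$ be small. For $\lambda\in U$ and small $\rho$, every $y'$ within $\eta\rho$ of $x(\lambda)+\rho\nu$ has $\chi(f(y'))\le-c\rho$. Since $\chi$ is locally Lipschitz, $\operatorname{dist}(f(y'),\mathcal P)\ge c\rho$.

Now apply Lemma 8 to $f_{-d}$, which has $d-1\le q$ objectives. The design point $y$ in the event $\mathcal I(\rho)$ is weakly dominated under $f$, and hence under $f_{-d}$, by some $y'\in\mathcal E_m$. Thus $\mathbb H\ge c\rho$ on this event, which gives all five lower bounds.

Next, let $d=2$, and let $x^1$ minimize $f_1$. Then $\nabla f_2(x^1)\ne0$, since otherwise no weight would be regular. The largest second coordinate in $\mathcal P$ is $f_2(x^1)$. In $\mathcal P_m$ it is $f_2(y)$, for some $y$ that minimizes $f_1$ over the design. Hence $\mathbb H\ge|f_2(y)-f_2(x^1)|$, and (3) gives $\|y-x^1\|\le t\sqrt{L/\mu}=O_p(h)$.

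For fixed $u>1$ and small $h$, the set

$$\{x:\|x-x^1\|\le uh,\ |f_2(x)-f_2(x^1)|\le hu^{-q}\}$$

has volume at most $Ch^q/u$. It therefore contains at most $C/u$ design points in expectation. Letting $u\to\infty$ gives $\mathbb H=\Theta_p(h)$. □

For example, with three objectives in the plane satisfying Assumptions 1 and 2, every lattice has $\mathbb H\asymp m^{-1/4}$. Jittering a grid improves this order to $(\log m/m)^{1/3}$.

## 5 STOCHASTIC ERROR AND THE TOTAL BUDGET

We now consider the modified coverage error of the returned set, $\hat M:=M(\hat{\mathcal E}_m)$. Exact budget exponents require a lower bound on the stochastic error, so we specify the noise.

**Assumption 3** The sample mean at each design point $y$ is $f(y)+n^{-1/2}Z_y$. Given the design, the $Z_y$ are independent standard normal vectors in $\mathbb R^d$.

**Lemma 9** Under Assumptions 1, 2(a), and 3, with probability tending to one as $N\to\infty$, uniformly over designs and $n$,

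$$\max\big\{M,\ cn^{-1/2}(\log N)^{-3}\big\}\le\hat M\le M+4\sqrt{(\log N)/n}.$$

Upper bounds of this kind appear in Hunter and Ondes (2023) and Ondes and Hunter (2025). For the lower bound, we count the returned points by a subdivision in the spirit of Damerow and Sohler (2004).

*Proof.* Let $\sigma:=n^{-1/2}$ and $a:=2\sqrt{\log N}$. With probability at least $1-2d/N$, all $\|Z_y\|\le a$. Every sample mean is weakly dominated by that of a returned point, so (2) gives $M\le\hat M\le M+2\sigma a$ on this event.

Tile $\mathbb R^d$ by half-open cubes of side $\sigma/a$, and condition on which cube contains each sample mean. We need only consider assignments in which the cube for each $y$ contains a point within $\sigma a$ of $f(y)$. The sample means remain independent. Each has a density within a factor $\exp(2d)$ of the uniform density on its cube.

If a cube holds $j\le N$ sample means, the expected number that are nondominated within the cube is at most

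$$Cj\int_{[0,1]^d}(1-cw_1\cdots w_d)^{j-1}\,dw\le C(1+\log j)^s.$$

The inequality holds because a product of $d$ independent uniform variables has density $(\log(1/v))^s/s!$ on $(0,1)$.

Group the cubes into chains parallel to $(1,\ldots,1)$. Only the lowest occupied cube of a chain can hold a nondominated sample mean. The occupied cubes lie in a box of side $C(1+\sigma a)$, so they meet at most $C(a^2/\sigma)^s$ chains. The conditional expectation of $|\hat{\mathcal E}_m|$ is therefore at most $C(\sigma^{-1}\log^2N)^s$. By Markov's inequality, $|\hat{\mathcal E}_m|\le(\sigma^{-1}\log^3N)^s$ with probability tending to one. Lemma 5 then gives $\hat M\ge c\sigma(\log N)^{-3}$. □

**Theorem 3** Let Assumptions 1, 2(a), and 3 hold, and let $q\ge d$. Set $\gamma:=\tau$ for the random $r$-fold design and $\gamma:=d-1$ for the jittered grid. Set $\gamma:=\min\{q,2d-2\}$ for a lattice covered by Part 2 or Part 4 of Theorem 1, or by Corollary 1. For any sequence of pairs $(h,n)$ with $h\to0$,

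$$\hat M=N^{o_p(1)}\max\{m^{-2/(q+\gamma)},n^{-1/2}\},$$

where $o_p(1)$ tends to zero in probability. Consequently, the best rate over equal allocations is $N^{-2/(q+\gamma+4)+o_p(1)}$, and it is attained with $n\asymp m^{4/(q+\gamma)}$.

*Proof.* Combine Lemma 9 with Theorem 1 or Corollary 1. Subject to $mn=N$, the maximum is at least $N^{-2/(q+\gamma+4)}$, and it has this order when its two terms are comparable. □

For comparison, balancing the dispersion bound $M=O(m^{-1/q})$ against $n^{-1/2}$ gives the exponent $1/(q+2)$. The jittered grid's exponent $2/(q+d+3)$ is strictly larger whenever $q\ge d$. Formally setting $d=1$ gives $\gamma=0$ for all three designs and recovers the single-objective random search exponent $2/(q+4)$ of Chia and Glynn (2013).

## 6 CONCLUDING REMARKS

For the smooth, strongly convex problems studied here, designs with the same order of dispersion can converge at different polynomial rates. Jittering a grid preserves the order of its dispersion, requires no knowledge of the objectives, and attains the best exponent for $M$ among evenly spread designs.

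Our results are asymptotic, and their constants depend on how quickly the gradients rotate along the efficient set. When $q>2d-2$, they do not rule out exceptional lattices that do better on a particular problem. Two further questions are whether a design chosen without knowledge of $f$ can remove the jittered grid's logarithm, and which exponents hold for Halton and Sobol' points.
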